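# CIRCULAR TOPOLOGICAL TRANSFORMS: COMPLETENESS *from* ONE TEST FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A circular topological transform describes a shape by reading a directional transform at finitely many directions in a frame attached to the shape. The main theorem of Franco et al. (2027) says that equidistributed scans of an admissible transform eventually separate any two shapes that are not rotations of each other. We give a one-paragraph proof from the definitions. It applies equidistribution to a single function, the distance to the directions of those scans that agree. The proof uses neither the invariance theorem for scans nor the Portmanteau theorem. It also removes the hypothesis that the frame is equivariant, and so covers shapes with rotational symmetry. Separately, we prove the theorem's applications to the persistent homology, Euler characteristic and Betti curve transforms by elementary convexity, without Radon inversion or stability of persistence.

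## 1 INTRODUCTION

Directional transforms, such as the persistent homology transform (PHT) and the Euler characteristic transform (ECT), determine an embedded simplicial complex (Turner et al., 2014; Ghrist et al., 2018; Curry et al., 2022). They also record its pose. The *circle method* of Franco et al. (2027) removes the pose, while keeping handedness, by sampling the transform in a frame that turns with the shape. Its central guarantee is *completeness* (their Theorem 4.11): shapes in different rotational orbits have different scans at every sufficiently late stage of an equidistributed refinement.

**Where the existing proof does extra work.** The original proof is short, but it rests on several other results. It uses an invariance theorem and equivariance of the frame to move both shapes into standard position. A separation lemma then gives an open set of distinguishing directions. Finally, a corollary of the Portmanteau theorem, which is quoted from the literature, shows that the samples eventually meet this set.

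The first step can be skipped, because a scan already reads the shape in standard position, whatever the frame. The last step bounds the *proportion* of samples in an open set from below, which is more than the theorem needs. Table 1 shows what remains.

| Task | Franco et al. (2027) | This paper |
|---|---|---|
| Compare two scans | Invariance theorem, then normalization of both frames | The definition of a scan |
| Use equidistribution | Portmanteau theorem and a corollary | The definition, for one function |
| Use continuity | Hausdorff separation lemma | Uniqueness of limits |
| Assumption on the frame | Equivariant on both orbits | None |

Table 1: The ingredients of the two proofs.

**Contributions.** Results are stated in Section 3 and proved in Appendix B.

**(1) A direct proof of completeness.** We prove the full theorem, for arbitrary frames, with no lemmas (Theorem 3.1). The entire proof is Appendix B.1 and does not depend on the next two items.

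**(2) Symmetric shapes.** Equivariant frames do not exist on shapes with rotational symmetry. Removing that hypothesis extends completeness to these shapes (Corollary 3.3).

**(3) Self-contained applications.** The theorem assumes that the transform is continuous and injective. We verify this directly for the ECT, which also settles the PHT and the Betti curve transform (Proposition 3.4 and Corollary 3.5).

## 2 BACKGROUND AND PRELIMINARIES

We use the setting of Franco et al. (2027). Fix $n\ge 2$. A class of **shapes** $\mathcal S$ is a family of non-empty compact subsets of $\mathbb R^n$ that is closed under Euclidean isometries. The class $\mathcal S^\Delta$ consists of the underlying sets of non-empty finite simplicial complexes in $\mathbb R^n$.

**Directional Transforms.** A directional transform $\Phi$ assigns to each $X\in\mathcal S$ a function $\Phi(X):S^{n-1}\to T$.

**Definition 2.1.** The transform $\Phi$ is **admissible** if it has the following properties.

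1. (Equivariance) $\Phi(RX)(\nu)=\Phi(X)(R^{-1}\nu)$ for all $R\in O(n)$, $X\in\mathcal S$ and $\nu\in S^{n-1}$.
2. (Continuity) $T$ is a Hausdorff space and each $\Phi(X)$ is continuous.
3. (Injectivity) $\Phi(X)=\Phi(Y)$ implies $X=Y$.

**Example 2.2.** For $X\in\mathcal S^\Delta$, put $X^\nu_t=\{x\in X:\nu\cdot x\le t\}$. In direction $\nu$, the ECT records the Euler characteristic $\chi(X_t^\nu)$ as a function of $t$. The Betti curve transform (BCT) records the Betti numbers $\beta_k(X^\nu_t)$, and the PHT records the persistence diagrams of this filtration.

**Scans.** A **frame function** $\mathrm{Fr}$ assigns orthonormal vectors $(v_1,\dots,v_{n-1})$ to each shape $X$. Let $A_X\in SO(n)$ be the unique rotation with $A_Xv_i=e_i$ for $i<n$. The frame function is **equivariant** if $\mathrm{Fr}(RX)=R\,\mathrm{Fr}(X)$ for all $R\in SO(n)$. A **discretization parameter** $\mathbb d$ is a finite non-empty array of directions $p_{k,j}\in S^{n-1}$, whose $k$-th row is listed in order along an oriented circle.

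**Definition 2.3** (The Circle Method)**.** The scan of $X$ is the ordered array
$$\mathfrak C(X,\Phi,\mathrm{Fr},\mathbb d)=\big(\Phi(X)(A_X^{-1}p_{k,j})\big)_{k,j}.$$

Given a sequence $\{\mathbb d_m\}_{m\ge1}$, we write $P_m$ for the set of directions in $\mathbb d_m$ and abbreviate $\mathfrak C_m(X)=\mathfrak C(X,\Phi,\mathrm{Fr},\mathbb d_m)$.

**Definition 2.4.** The sequence $\{\mathbb d_m\}$ is **equidistributed** if the uniform measures on $P_m$ converge weakly to the normalized spherical measure $\mu$. That is,
$$\lim_{m\to\infty}\frac1{|P_m|}\sum_{p\in P_m}h(p)=\int_{S^{n-1}}h\,d\mu\qquad\text{for every continuous }h:S^{n-1}\to\mathbb R.$$

## 3 COMPLETENESS FROM ONE TEST FUNCTION

**Motivating Idea.** Suppose two shapes have equal scans at infinitely many stages, and collect the directions used at those stages. The distance to this collection averages to exactly zero at each such stage. Equidistribution then forces the collection to be dense, and a dense set of directions determines a continuous transform.

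### 3.1 Separation for Arbitrary Frames

**Theorem 3.1.** Let $\Phi$ be admissible, $\{\mathbb d_m\}$ be equidistributed, $\mathrm{Fr}$ be any frame function, and $X,Y\in\mathcal S$. If $\mathfrak C_m(X)=\mathfrak C_m(Y)$ for infinitely many $m$, then
$$Y=A_Y^{-1}A_X\,X.$$
In particular, if $X$ and $Y$ are not rotations of each other, there is an $N>0$ such that $\mathfrak C_m(X)\neq\mathfrak C_m(Y)$ for all $m\ge N$.

Theorem 4.11 of Franco et al. (2027) is the last sentence, under the further assumption that $\mathrm{Fr}$ is equivariant on the orbits of $X$ and $Y$.

**Remark 3.2.** That assumption excludes every shape with a non-trivial rotational symmetry. If $RX=X$ with $R\in SO(n)$, equivariance gives $R\,\mathrm{Fr}(X)=\mathrm{Fr}(X)$. A rotation that fixes $n-1$ orthonormal vectors is the identity.

A condition on the frame is needed only for the converse, that rotated shapes have equal scans. Call $\mathrm{Fr}$ **consistent** if the set $A_XX$ depends only on the rotational orbit of $X$. This is the relaxed equivariance of Kaba et al. (2023), stated for frames.

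**Corollary 3.3.** Every equivariant frame function is consistent, and every class of shapes admits a consistent frame function. If $\mathrm{Fr}$ is consistent in Theorem 3.1, the following are equivalent.

1. $X$ and $Y$ are rotations of each other.
2. $\mathfrak C_m(X)=\mathfrak C_m(Y)$ for all $m$.
3. $\mathfrak C_m(X)=\mathfrak C_m(Y)$ for infinitely many $m$.

### 3.2 The Three Topological Transforms

Admissibility is a hypothesis both in Theorem 3.1 and in the original theorem. For the PHT, ECT and BCT, Franco et al. (2027) obtain it from Ghrist et al. (2018) and Curry et al. (2022). To get completeness for all three, it is enough to check the ECT, and this can be done by hand.

**Proposition 3.4.** The ECT is admissible on $\mathcal S^\Delta$.

**Corollary 3.5.** On $\mathcal S^\Delta$, the conclusions of Theorem 3.1 hold for $\Phi=\mathrm{PHT},\mathrm{ECT},\mathrm{BCT}$, with any frame function and any equidistributed sequence.

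## 4 CONCLUSION

Completeness of the circle method follows from testing equidistribution on one distance function, and separation places no condition on the frame. As in the original theorem, $N$ depends on the pair of shapes, and we give no bound on it. The consistent frames of Corollary 3.3 come from choosing orbit representatives, and we do not claim that they are continuous or efficiently computable.

## A RELATED WORK

**Completeness of sampled transforms.**

1. The circle method and its completeness theorem are due to Franco et al. (2027). Table 1 refers to the proof in Appendix B.4 of the conference submission of that paper, which uses its Theorem 4.4, Lemma B.7, Theorem C.7 and Corollary C.11. We keep their idea of comparing $\Phi(A_XX)$ with $\Phi(A_YY)$. Our limit step expresses the same topological fact as their Lemma B.7. The saving lies in the other steps.
2. Chambers et al. (2026, Proposition 4 and Corollary 5) show that a dense set of directions determines the ECT, and hence the shape. We use the same standard passage to the limit. Those statements do not involve frames or equidistribution.
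3. Distance functions are classical test functions, and they appear in the usual proof of the Portmanteau theorem (Billingsley, 1999). That proof approximates an indicator by a family of functions. Here the sample averages vanish exactly, so no approximation is needed.

**Canonicalization.** The obstruction in Remark 3.2 is well known. So is its remedy, which is to ask for a canonical orbit representative rather than a canonical group element (Kaba et al., 2023; Dym et al., 2024).

**Injectivity of the ECT.** Ghrist et al. (2018) and Curry et al. (2022) use the inversion formula of Schapira (1995). They treat all compact definable sets, a larger class than $\mathcal S^\Delta$. Our proof of Proposition 3.4 adapts classical convexity arguments. Lemma B.1 is a version for open sets of the inductive construction of the Euler characteristic by Hadwiger (1955). We apply it as in the proof that polarity preserves linear relations among indicator functions (Lawrence, 1988; Barvinok, 2002, Chapter IV). Closely related are the support functions of convex chains of Pukhlikov & Khovanskii (1993) and the link between support functions and the ECT in Gacías Franco (2026).

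## B PROOFS

### B.1 Proof of the Main Theorem

*Proof of Theorem 3.1.* Put $f=\Phi(A_XX)$ and $g=\Phi(A_YY)$. By equivariance of $\Phi$, the two scans have entries $f(p_{k,j})$ and $g(p_{k,j})$. Let $M$ be the infinite set of stages at which the scans agree, so that $f=g$ on $D=\bigcup_{m\in M}P_m$. The continuous function $h(\nu)=\operatorname{dist}(\nu,D)\ge0$ vanishes on $D$, so equidistribution gives
$$\int_{S^{n-1}} h\,d\mu=\lim_{\substack{m\to\infty\\ m\in M}}\frac1{|P_m|}\sum_{p\in P_m}h(p)=0.$$
Spherical caps have positive measure, so $h\equiv0$. Thus every $\nu\in S^{n-1}$ is a limit of points $q_i\in D$. Since $f$ and $g$ are continuous and limits in the Hausdorff space $T$ are unique,
$$f(\nu)=\lim_i f(q_i)=\lim_i g(q_i)=g(\nu).$$
Injectivity of $\Phi$ now gives $A_XX=A_YY$. ∎

### B.2 Remaining Proof in Section 3.1

*Proof of Corollary 3.3.* Suppose $\mathrm{Fr}$ is equivariant and $R\in SO(n)$. The rotation $A_XR^{-1}$ sends $\mathrm{Fr}(RX)$ to $(e_1,\dots,e_{n-1})$, so it equals $A_{RX}$. Hence $A_{RX}RX=A_XX$, and $\mathrm{Fr}$ is consistent.

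For existence, choose a representative of each orbit. For each $X$, choose a rotation $B_X$ carrying $X$ to its representative. The frame $(B_X^{-1}e_1,\dots,B_X^{-1}e_{n-1})$ has $A_X=B_X$, so it is consistent.

The scan of $X$ has entries $\Phi(A_XX)(p_{k,j})$, so consistency gives (1) ⇒ (2). The implication (2) ⇒ (3) is immediate, and (3) ⇒ (1) is Theorem 3.1. ∎

### B.3 Proofs in Section 3.2

We write $[\,\cdot\,]$ for $1$ if the enclosed statement holds and $0$ otherwise. Injectivity of the ECT will come from the following counting lemma.

**Lemma B.1.** Let $U_1,\dots,U_r\subset\mathbb R^d$, $d\ge1$, be bounded open convex sets, and let $c_i\in\mathbb R$. If $\sum_ic_i\mathbf 1_{U_i}=0$ everywhere, then $\sum_ic_i[U_i\ne\emptyset]=0$.

*Proof.* Let $d=1$ and $\varphi=\sum_ic_i\mathbf 1_{U_i}$. The jump $\varphi(t^+)-\varphi(t)$ is the sum of the $c_i$ over the non-empty intervals $U_i$ with left endpoint $t$. Every jump is zero, and summing over the distinct left endpoints gives the claim.

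For $d>1$, let $\pi$ delete the last coordinate. Applying the case $d=1$ on each line $\pi^{-1}(z)$ gives $\sum_ic_i\mathbf 1_{\pi(U_i)}(z)=0$. Each $\pi(U_i)$ is bounded, open and convex, and is empty exactly when $U_i$ is. The claim follows by induction on $d$. ∎

*Proof of Proposition 3.4.* Let $X$ be the union of the closed simplices $\sigma_1,\dots,\sigma_s$ of a complex. Inclusion–exclusion gives
$$\mathbf 1_X=\sum_ic_i\mathbf 1_{Q_i},\tag{1}$$
where $c_i=\pm1$ and the $Q_i$ are non-empty intersections of the $\sigma_j$, possibly repeated. Each $Q_i$ is compact and convex. Put $b_i(\nu)=\min_{y\in Q_i}\nu\cdot y$.

Triangulate $X^\nu_t$ so that every $(\sigma_j)^\nu_t$ is a subcomplex. The same inclusion–exclusion, applied to the alternating count of simplices, gives $\chi(X^\nu_t)=\sum_ic_i\chi((Q_i)^\nu_t)$. A non-empty convex polytope has Euler characteristic $1$, so
$$\chi(X_t^\nu)=\sum_ic_i\,[\,b_i(\nu)\le t\,].\tag{2}$$

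*Equivariance.* Each $R\in O(n)$ maps $X_t^{R^{-1}\nu}$ isometrically onto $(RX)^\nu_t$.

*Continuity.* Let $T$ be the set of right-continuous step functions $\mathbb R\to\mathbb Z$ with finitely many jumps. By right-continuity, $\min\{1,\int_{\mathbb R}|F-G|\,dt\}$ is a metric on $T$. By (2), the Euler curves of $X$ in directions $\nu$ and $\omega$ lie in $T$, and their distance is at most
$$\sum_i|b_i(\nu)-b_i(\omega)|\le\|\nu-\omega\|\sum_i\max_{y\in Q_i}\|y\|.$$

*Injectivity.* Suppose $\mathrm{ECT}(X)=\mathrm{ECT}(Y)$. Subtract (1) and (2) for $Y$ from those for $X$, and merge the two lists of terms. This gives
$$\mathbf 1_X-\mathbf 1_Y=\sum_ic_i\mathbf 1_{Q_i},\qquad\sum_ic_i\,[\,b_i(\nu)\le t\,]=0\quad\text{for all }\nu,t.$$
Taking $t$ large shows that $\sum_ic_i=0$. Therefore
$$\sum_ic_i\,[\,b_i(\nu)>t\,]=0\quad\text{for all }\nu,t.\tag{3}$$

Fix $x\in\mathbb R^n$ and define
$$U_i=\{u\in\mathbb R^n:\|u\|<1\text{ and }u\cdot(y-x)>0\text{ for all }y\in Q_i\}.$$
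This set is bounded and convex, and it is open because $Q_i$ is compact. If $x\in Q_i$, it is empty. If $x\notin Q_i$, it contains a small positive multiple of $y_0-x$, where $y_0$ is the point of $Q_i$ nearest to $x$.

For $0<\|u\|<1$, equation (3) with $\nu=u/\|u\|$ and $t=\nu\cdot x$ reads $\sum_ic_i\mathbf 1_{U_i}(u)=0$. For all other $u$, every term of this sum vanishes. Lemma B.1 now gives $\sum_ic_i[x\notin Q_i]=0$, and so
$$\mathbf 1_X(x)-\mathbf 1_Y(x)=\sum_ic_i-\sum_ic_i[x\notin Q_i]=0.$$
Since $x$ was arbitrary, $X=Y$. ∎

*Proof of Corollary 3.5.* In a fixed direction $\nu$, the number $\beta_k(X^\nu_t)$ counts the points $(b,d)$ of the $k$-th persistence diagram with $b\le t<d$. Also $\chi=\sum_k(-1)^k\beta_k$. Hence, at any stage where the PHT or BCT scans of two shapes agree, their ECT scans agree as well. By Proposition 3.4, Theorem 3.1 applies to the ECT and gives the result. ∎
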